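# Minimax regret in MDPs with known dynamics: A polynomial computational gap under a lattice assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an average-reward Markov Decision Process (MDP) whose transitions are known and whose rewards are arbitrary unknown distributions on $[0,1]$. We ask whether a polynomial-time learner can approach the minimax regret of the given transition function. Assuming the hardness of Continuous Learning with Errors (CLWE), it cannot. We exhibit a family of random communicating MDPs with $\Theta(K^{11})$ state-action pairs, in which every policy is unichain. With high probability over the transitions, the minimax regret at each horizon $T\ge K^{50}$ is $K\sqrt T$ up to logarithmic factors. If $T$ is also polynomial in $K$, then under CLWE the best regret of a polynomial-time learner is $K^{3/2}\sqrt T$, up to a factor $K^{\varepsilon}$ for every $\varepsilon>0$. The upper bound rests on a structural lemma which lets the optimal value of a region of the MDP be estimated long before its optimal policy is learned. The lower bound shows that efficient learners cannot exploit this.

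**Keywords:** Average-reward Markov decision process, known dynamics, minimax regret, computational-statistical gap

## 1. Introduction

In many sequential decision problems the transition function is available in advance and only the rewards have to be learned. Saber et al. (2023) isolate this setting for communicating MDPs and ask how such knowledge is best used for exploration. They mention the conjecture that exact optimality is NP-hard even here, and design an efficient strategy that gives it up.

This raises a quantitative question: *how much regret must be given up for the sake of efficiency?* One might expect the answer to be very little. The MDP is an explicit table, planning is a linear program, and the unknown parameters are unconstrained means, each of which is observed directly.

We study the question against a modest benchmark. Fix the transition function $\mathbf p$, and let $\mathcal R^\star(\mathbf p,T)$ be the smallest regret that can be guaranteed over all reward functions. A learner that matches $\mathcal R^\star$ uses the dynamics as well as possible in the worst case. It need not adapt to easy rewards.

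**Contributions** We show that, under the CLWE assumption, every efficient learner misses this benchmark by a polynomial factor. We introduce random *routing MDPs* with $|\mathcal C|=\Theta(K^{11})$ state-action pairs. The following hold with high probability over their transitions.

- For $T\ge K^{50}$, the minimax regret is $K\sqrt T$, and an efficient learner achieves $K^{3/2}\sqrt T$, both up to logarithmic factors (Theorem 7). These statements are unconditional.
- Under CLWE, at polynomial horizons $T\ge K^{50}$, every efficient learner suffers regret at least $K^{3/2-\varepsilon}\sqrt T$ on suitable Bernoulli rewards (Theorem 8).

The resulting gap is $|\mathcal C|^{1/22-\varepsilon}$. No hard instance is planted in the transitions, which come from a matrix of independent Gaussians. The hard rewards are drawn from an efficiently samplable distribution that does not depend on the learner.

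**Related work** Boone and Maillard (2025) derive the asymptotic instance-dependent lower bound for communicating MDPs and show that evaluating it is $\Sigma_2^{\mathrm P}$-hard in general. Boone (2025) gives a learner that attains it. Zhang et al. (2025) show that the optimistic step in linear bandits can be NP-hard. These hardness results concern a particular computation, and do not bound the regret of all efficient learners.

Lower bounds against all efficient learners are known with function approximation (Kane et al., 2022), with rich observations (Golowich et al., 2024), and for specially built reward classes (Brukhim et al., 2025). We are not aware of one for the minimax regret of a given tabular transition function with unconstrained rewards.

Several ideas are borrowed. Kong et al. (2020) showed, for linear contextual bandits with Gaussian contexts, that the optimal value can be cheaper to estimate than the optimal policy. Maiti et al. (2026) use norm estimation to separate adaptive from non-adaptive best-arm identification, and our block structure follows theirs. The proof of Lemma 5 is an energy-decrement argument in the style of Frieze and Kannan (1999). CLWE is due to Bruna et al. (2021). The correlation of its labels with a halfspace, used in Lemma 12, also underlies the hardness results of Diakonikolas et al. (2023).

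**Notations** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\operatorname{avg}$ for a uniform average, and $\Phi$ for the standard normal distribution function. Throughout, $K$ is a sufficiently large integer, and $o(1)$ refers to $K\to\infty$.

## 2. Problem formulation

Let $\mathbf M=(\mathcal S,\mathcal A,\mathbf p,\mathbf r)$ be a finite communicating MDP with set of pairs $\mathcal C$. Each reward distribution $\mathbf r(c)$ is supported on $[0,1]$ and has mean $\mathbf m(c)$.

**The online learning problem** A learner $\mathbb A$ is given $\mathbf p$ and the horizon $T$, starts in a fixed state $o$, and observes the reward of each pair that it plays. Let $V_{\mathbf M}(\mathbb A,T)$ be its expected total reward, and let $\pi^\star$ be a gain-optimal stationary policy. Define

$$\mathcal R_{\mathbf M}(\mathbb A,T)=V_{\mathbf M}(\pi^\star,T)-V_{\mathbf M}(\mathbb A,T),\qquad \mathcal R^\star(\mathbf p,T)=\inf_{\mathbb A}\sup_{\mathbf r}\mathcal R_{\mathbf M}(\mathbb A,T).$$

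The supremum ranges over all reward functions. No reward is known, and no relation between rewards is assumed.

**Efficient learners** A learner is *efficient* if it is implemented by randomized circuits of size polynomial in $|\mathcal C|$ and $T$ that take $\mathbf p$ as input. This includes every algorithm whose total running time, preprocessing included, is polynomial in $|\mathcal C|$ and $T$.

Two sequences of distributions, indexed by $\lambda$, are *indistinguishable* if every family of polynomial-size circuits tells them apart with advantage $\lambda^{-\omega(1)}$. As is customary for CLWE, we describe reductions with real numbers, understood to polynomially many bits.

**Assumption 1 (CLWE)** *Let $w$ be uniform on the unit sphere of $\mathbb R^\lambda$. Consider polynomially many samples*
$$\big(u,\ \sqrt\lambda\,\langle u,w\rangle+e \bmod 1\big),\qquad u\sim\mathcal N(0,I_\lambda),\quad e\sim\mathcal N(0,1/25),$$
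*drawn independently given $w$. They are indistinguishable from samples $(u,t)$ with $t$ uniform on $[0,1)$ and independent of $u$.*

**Remark 1** *Bruna et al. (2021) give a polynomial-time quantum reduction from approximating worst-case lattice problems (GapSVP and SIVP) within polynomial factors to CLWE. It applies whenever their parameters satisfy $\gamma\ge2\sqrt\lambda$, $\beta\in(0,1)$ and $\gamma/\beta\le\mathrm{poly}(\lambda)$. Assumption 1 is the case $\gamma=\sqrt{2\pi\lambda}$, $\beta=\sqrt{2\pi}/5$.*

## 3. Routing MDPs

**Construction** Set
$$b=K^4,\qquad N=K^8,\qquad H=K^{10},\qquad \Lambda=\log K .$$
Let $U\in\mathbb R^{N\times b}$ have rows $u_1,\dots,u_N$. The MDP has a root $o$ and $K$ *blocks*. Block $j$ consists of $K^2$ *cells* $(j,l)$. Each cell has $N$ *contexts* $(j,l,i)$ and $2b$ *leaves* $(j,l,k,\varsigma)$, where $k\in[b]$ and $\varsigma=\pm1$. The transition function $\mathbf p_U$ is as follows.

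- At $o$, action $j\in[K]$ leads to a uniformly random context of block $j$.
- At context $(j,l,i)$, action $a=\pm1$ leads to leaf $(j,l,k,\varsigma)$ with probability $\frac1{2b}(1+a\varsigma u_{ik}/\Lambda)$.
- A leaf has a single action. It stays with probability $1-1/H$ and otherwise returns to $o$.

In the second rule, entries of $U$ are clipped to $[-\Lambda/2,\Lambda/2]$ if necessary. The MDP is communicating, every policy is unichain, and $|\mathcal C|=\Theta(K^{11})$. We draw the entries of $U$ independently from $\mathcal N(0,1)$.

**Definition 2 (Regularity)** *Let $c_0=\sqrt{2/\pi}$. The matrix $U$ is regular if $|u_{ik}|\le\Lambda/2$ and $\|u_i\|^2\ge3b/4$ for all $i,k$, and*
$$\big|\operatorname{avg}_i|\langle u_i,x\rangle|-c_0\|x\|\big|\le5\|x\|/K^2\quad\text{for all }x,\tag{1}$$
$$\operatorname{avg}_i\big(|\langle u_i,x\rangle|-\Lambda\big)_+\le6/K^2\quad\text{for all }\|x\|\le1.\tag{2}$$

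In particular, (1) gives $\operatorname{avg}_i|\langle u_i,x\rangle|\le\|x\|$.

**Lemma 3** *The matrix $U$ is regular with probability $1-o(1)$.*

**Episodes and values** An *episode* runs from one visit of $o$ to the next. Its expected length is $H+2$ under any policy. For each cell, let $\bar m_{jl}$ be the average of its leaf means, and define $\theta_{jl}\in\mathbb R^b$ by
$$\theta_{jl}(k)=\tfrac12\big(\mathbf m(j,l,k,+)-\mathbf m(j,l,k,-)\big).$$
An episode that plays $a$ at context $(j,l,i)$ has expected total reward $H\,Q(j,l,i,a)$, where
$$Q(j,l,i,a)=\frac{\mathbf m(o,j)+\mathbf m(j,l,i,a)}{H}+\bar m_{jl}+\frac{a\langle u_i,\theta_{jl}\rangle}{\Lambda b}.\tag{3}$$
The *value* of block $j$ is $v_j=\operatorname{avg}_{l,i}\max_aQ(j,l,i,a)$, and $v^\star=\max_jv_j$. The *loss* of the episode is
$$\Delta=(v^\star-v_j)+\Big(\max_{a'}Q(j,l,i,a')-Q(j,l,i,a)\Big)\in[0,4].$$

**Lemma 4 (Regret decomposition)** *Let $\sum\Delta$ be the total loss of the episodes started by time $T$, the last one being completed by any history-dependent rule. Then*
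$$\big|\mathcal R_{\mathbf M}(\mathbb A,T)-H\,\mathbb E\textstyle\sum\Delta\big|\le2(H+2).$$
*The expected number of these episodes is at most $1+T/(H+2)$.*

**Structure of values** Up to scaling and the term $\bar m_{jl}$, the value of a cell has the form $\operatorname{avg}_i\varphi_i(\langle u_i,\theta\rangle)$ with 1-Lipschitz functions $\varphi_i$. If all context rewards were equal, then by (1) this would essentially be a function of $\|\theta\|$. A norm is easier to estimate than a vector.

Context rewards are arbitrary, however. They can shift each $\varphi_i$ or disable any action, in a way that depends on $U$. The next lemma shows that such choices can only single out a few directions.

**Lemma 5 (Few relevant directions)** *Let $U$ be regular, and let $f(x)=\operatorname{avg}_i\varphi_i(\langle u_i,x\rangle)$ for arbitrary 1-Lipschitz functions $\varphi_i$. There is a subspace $V$ of dimension at most $2\Lambda K^2$ such that*
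$$|f(x)-f(x')|\le31\Lambda/K$$
*whenever $\|x\|=\|x'\|\le1$ and $x,x'$ have the same orthogonal projection on $V$.*

From now on, $T\ge K^{50}$ and $L=\lceil\log T\rceil$.

**Proposition 6 (Value estimation)** *Let $U$ be regular, and let $F(\theta)=\operatorname{avg}_i\varphi_i(\langle u_i,\theta\rangle)$ with known 1-Lipschitz $\varphi_i$. Suppose that we observe $y^0,y^1,y^2\in\mathbb R^b$, where the $3b$ coordinates of the vectors $y^r-\theta$ are independent, centered and $\sigma$-sub-Gaussian for a known $\sigma$. There is an estimator such that, for every $\theta$,*
$$|\widehat F-F(\theta)|\le32\Lambda LK\sigma$$
*with probability at least $1-T^{-3}$.*

The plug-in estimator $F(y^0)$ can have error of order $\sigma\sqrt b=K^2\sigma$. Proposition 6 gains a factor $K$, up to logarithms. Lemmas 3 and 4 are proved in Appendix A, and Lemma 5 and Proposition 6 in Appendix B.

## 4. The VALUE-ELIM strategy

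**High-level description** `VALUE-ELIM` runs successive elimination (Even-Dar et al., 2006) on blocks and on context actions. After spending time about $T/K^2$ in each surviving block, it estimates their values with Proposition 6 and keeps only the best one.

The strategy proceeds in phases $q=0,1,\dots$, with parameters
$$n_q=4^qK^{14}L^2,\qquad \tau_q=100K^6n_q,\qquad w_q=\frac{L}{K^2\sqrt{n_q}}=\frac{10LK}{\sqrt{\tau_q}}.$$
Let $q^\star$ be the first phase with $\tau_q\ge T/K^2$. Initially, all blocks and actions survive.

**a. Sampling** Play $\tau_q/H$ episodes in each surviving block, choosing uniformly among the surviving actions at each context. Estimate each leaf mean from its first $n_q$ samples of the phase. Estimate the mean of each surviving root or context pair from its first $n_q/K^{14}$ samples. Missing samples are replaced by $0$.

**b. Elimination** Substitute these estimates in (3) to obtain $\widehat Q$. Let $\widehat v_j=\operatorname{avg}_{l,i}\max_a\widehat Q(j,l,i,a)$, with the maximum over surviving actions. Discard an action if its $\widehat Q$ is more than $4w_q$ below that of the other surviving action. Discard a block if its $\widehat v_j$ is more than $4w_q$ below that of another surviving block.

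**c. Selection, in phase $q^\star$ only** In each cell of a surviving block, let
$$\varphi_i(z)=\max_a\Big\{\frac{\Lambda b}{H}\big(\widehat{\mathbf m}(o,j)+\widehat{\mathbf m}(j,l,i,a)\big)+az\Big\},$$
where $a$ ranges over the actions surviving at the start of the phase. Form three estimates of $\theta_{jl}$ from three consecutive groups of $n_q$ samples per leaf. Let $\widehat F_{jl}$ be the estimator of Proposition 6 with $\sigma=n_q^{-1/2}$. Keep only a block that maximizes
$$\widetilde v_j=\operatorname{avg}_l\Big(\widehat{\bar m}_{jl}+\frac{\widehat F_{jl}}{\Lambda b}\Big).$$

Step c searches for the subspace of Lemma 5, and is the only expensive step. We call `ELIM` the efficient strategy obtained by omitting it.

## 5. Regret performances

**Theorem 7 (Minimax regret)** *There are absolute constants $c,C>0$ such that, for large $K$, every regular $U$ and every $T\ge K^{50}$,*
$$c\,\frac{K\sqrt T}{\log K}\ \le\ \mathcal R^\star(\mathbf p_U,T)\ \le\ C\,K\sqrt T\log T .$$
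*`VALUE-ELIM` achieves the upper bound. The efficient strategy `ELIM` has regret at most $C K^{3/2}\sqrt T\log T$ for every reward function.*

**Theorem 8 (Efficient learners)** *Suppose that Assumption 1 holds. Fix $\varepsilon\in(0,1)$, a polynomially bounded sequence of horizons $T=T_K\ge K^{50}$, and an efficient learner $\mathbb A$. With probability $1-o(1)$ over $U$,*
$$\mathbb E_{\mathbf r}\,\mathcal R_{\mathbf M}(\mathbb A,T)\ \ge\ K^{3/2-\varepsilon}\sqrt T .$$
*Here $\mathbf M$ has transitions $\mathbf p_U$, and $\mathbf r$ is a Bernoulli reward function drawn from an efficiently samplable distribution that depends only on $(U,T,\varepsilon)$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. Since $|\mathcal C|=\Theta(K^{11})$, combining them with Lemma 3 gives the announced gap.

**Corollary 9 (Computational gap)** *Under the hypotheses of Theorem 8, with probability $1-o(1)$ over $U$,*
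$$\sup_{\mathbf r}\mathcal R_{\mathbf M}(\mathbb A,T)\ \ge\ |\mathcal C|^{1/22-\varepsilon}\ \mathcal R^\star(\mathbf p_U,T).$$

To see why Theorem 8 holds, give the leaves small random means. In an ordinary block, the context rewards are independent of them. In a *planted* block, the reward of context $i$ is a rapidly oscillating function of $\langle u_i,\theta\rangle$. This correlation raises the value of the block.

Under CLWE, an efficient learner cannot detect the correlation while a constant fraction of the variance of $\theta$ remains unresolved. It must therefore partly learn the optimal policy of most blocks, and pay the associated regret in each of them. This accounts for the extra factor $\sqrt K$.

## 6. Conclusion

Under CLWE, known dynamics cannot always be fully exploited in polynomial time. On random routing MDPs at large polynomial horizons, the minimax regret is about $K\sqrt T$, while the best efficient regret is about $K^{3/2}\sqrt T$.

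The result concerns finite-time minimax regret and uses an average-case assumption. It does not prove the NP-hardness conjecture mentioned by Saber et al. (2023), which concerns exact instance-dependent optimality. It also does not cover learners that are allowed unbounded preprocessing of $\mathbf p$. We do not know the largest possible exponent of the gap, nor whether a gap occurs for deterministic dynamics.

## Appendix A. Regularity and regret decomposition

**Proof of Lemma 3:**

The conditions on entries and row norms follow from Gaussian and chi-squared tail bounds and a union bound.

Let $\psi(z)$ be either $|z|$ or $(|z|-\Lambda)_+$. Both are 1-Lipschitz and vanish at $0$. With $Z\sim\mathcal N(0,1)$, set
$$D_\psi=\sup_{\|x\|\le1}\big|\operatorname{avg}_i\psi(\langle u_i,x\rangle)-\mathbb E\psi(\|x\|Z)\big|.$$
Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$. With independent random signs $\epsilon_i$, they give
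$$\mathbb ED_\psi\le4\,\mathbb E\|\operatorname{avg}_i\epsilon_iu_i\|\le4\sqrt{b/N}=4/K^2.$$
The variable $D_\psi$ is an $N^{-1/2}$-Lipschitz function of $U$ in Frobenius norm. By Gaussian concentration, $D_\psi\le5/K^2$ with probability at least $1-e^{-b/2}$. Then (1) follows by homogeneity, and (2) follows from $\mathbb E(|Z|-\Lambda)_+\le K^{-2}$. □

**Proof of Lemma 4:**

By the renewal-reward theorem, the optimal gain is $g^\star=Hv^\star/(H+2)$. Let $E$ be the number of episodes started by time $T$, and let $T'\ge T$ be the time at which the last one ends.

Whether an episode is started depends only on the earlier episodes, so $\mathbb ET'=(H+2)\,\mathbb EE$. Holding times are geometric, so $\mathbb ET'\le T+H+2$. This bounds $\mathbb EE$. By the same reasoning,
$$\mathbb E\sum_{t\le T'}(g^\star-r_t)=H\,\mathbb E\sum(v^\star-Q)=H\,\mathbb E\sum\Delta ,$$
where the last step uses that the context is uniform given the block.

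The steps after $T$ contribute at most $H+2$ in absolute value. Hence $Tg^\star-V_{\mathbf M}(\mathbb A,T)$ is within $H+2$ of $H\,\mathbb E\sum\Delta$. Apply this also to $\pi^\star$, whose episodes have zero loss, and subtract. □

## Appendix B. Value estimation

**Proof of Lemma 5:**

We work in $L^2([N]\times\mathbb R)$, with the uniform probability on $[N]$ and Lebesgue measure on $\mathbb R$. Define
$$\psi_x(i,s)=\mathbb I\{0<s<\langle u_i,x\rangle\}-\mathbb I\{\langle u_i,x\rangle<s<0\},\qquad \chi(i,s)=\varphi_i'(s)\,\mathbb I\{|s|\le\Lambda\}.$$
Then $\psi_0=0$ and
$$\|\psi_x-\psi_{x'}\|^2=\operatorname{avg}_i|\langle u_i,x-x'\rangle|.\tag{4}$$
In particular, $\|\psi_x\|\le1$ on the unit ball. Also $\|\chi\|^2\le2\Lambda$. Since $\varphi_i(z)-\varphi_i(0)=\int_0^z\varphi_i'$, inequality (2) gives
$$|f(x)-f(0)-\langle\chi,\psi_x\rangle|\le6/K^2\qquad\text{for }\|x\|\le1.\tag{5}$$

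Start from $\chi_0=\chi$. As long as some $x_r$ in the unit ball satisfies $|\langle\chi_r,\psi_{x_r}\rangle|>1/K$, let $\epsilon_r$ be the sign of this inner product and set
$$\chi_{r+1}=\chi_r-\epsilon_r\psi_{x_r}/K.$$
Each step decreases the squared norm by at least $1/K^2$. The process therefore stops after $d\le2\Lambda K^2$ steps. At that point,
$$\Big|\langle\chi,\psi_x\rangle-\frac1K\sum_{r<d}\epsilon_r\langle\psi_{x_r},\psi_x\rangle\Big|\le\frac1K\qquad\text{for }\|x\|\le1.\tag{6}$$

Let $V$ be the span of the $x_r$, and let $x,x'$ be as in the statement. Then $\|x-x_r\|=\|x'-x_r\|\le2$ for every $r$. By polarization,
$$2\langle\psi_{x_r},\psi_x\rangle=\|\psi_{x_r}\|^2+\|\psi_x\|^2-\|\psi_x-\psi_{x_r}\|^2 .$$
By (4) and (1), replacing $x$ with $x'$ changes the right side by at most $10/K^2+20/K^2$. Combining this with (5) and (6),
$$|f(x)-f(x')|\le\frac{12}{K^2}+\frac2K+\frac dK\cdot\frac{15}{K^2}\le\frac{31\Lambda}K.\qquad\square$$

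**Proof of Proposition 6:**

We use at most $4b$ events, each stating that a centered sub-Gaussian variable is at most $L$ times its parameter in absolute value. Each fails with probability at most $2e^{-L^2/2}$, so all hold with probability at least $1-T^{-3}$.

Let $\varrho=\sigma LK^2$. Bounding each coordinate gives $\|\theta-y^0\|\le\varrho$. Condition on $y^0$, and define
$$f(x)=F(y^0+\varrho x)/\varrho,\qquad x^\star=(\theta-y^0)/\varrho .$$
The function $f$ has the form required by Lemma 5, and it is 1-Lipschitz by (1). Let $V$ be the subspace given by that lemma, and let $P$ and $P^\perp$ be the projections on $V$ and $V^\perp$.

For $r=1,2$, write $x^r=(y^r-y^0)/\varrho=x^\star+\xi^r$. The coordinates of $\xi^r$ are independent and $(LK^2)^{-1}$-sub-Gaussian. Bounding each of them gives $\|x^1\|\le2$. Bounding $\xi^1$ along an orthonormal basis of $V$ gives
$$\|Px^1-Px^\star\|\le\sqrt{2\Lambda}/K.\tag{7}$$
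Next,
$$\langle P^\perp x^1,P^\perp x^2\rangle-\|P^\perp x^\star\|^2=\langle P^\perp x^\star,\xi^1\rangle+\langle P^\perp x^1,\xi^2\rangle .$$
Bounding the last term conditionally on $x^1$, we obtain
$$\big|\langle P^\perp x^1,P^\perp x^2\rangle-\|P^\perp x^\star\|^2\big|\le3/K^2.\tag{8}$$

Let $\widehat x$ be any point of the unit ball that satisfies (7) and (8) in place of $x^\star$, or $0$ if there is none. Set $\widehat F=\varrho f(\widehat x)$. On our events,
$$\|P\widehat x-Px^\star\|\le2\sqrt{2\Lambda}/K,\qquad \big|\|P^\perp\widehat x\|-\|P^\perp x^\star\|\big|\le\sqrt6/K.$$
Obtain $x'$ from $\widehat x$ by rotating $P^\perp\widehat x$ onto the direction of $P^\perp x^\star$. Then $\|x'-x^\star\|\le(2\sqrt{2\Lambda}+\sqrt6)/K\le\Lambda/K$. Lemma 5 gives $|f(\widehat x)-f(x')|\le31\Lambda/K$. Hence $|\widehat F-F(\theta)|\le32\Lambda\varrho/K=32\Lambda LK\sigma$. □

## Appendix C. Finite time analysis of VALUE-ELIM

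**Proof of Theorem 7, upper bounds:**

Let the strategy run beyond time $T$. Only phases $q\le L$ can start by time $T$. Draw in advance an independent reward sequence for each pair and each phase.

*The good event.* Consider phase $q$ and a surviving block, conditionally on the earlier phases. The block is played for $100n_q/K^4$ episodes.

Each episode plays a given surviving context pair with probability at least $1/(2K^{10})$. It reaches a given leaf and stays there for at least $H/2$ steps with probability at least $1/(8K^6)$. By Chernoff's bound, the context pair gets at least $n_q/K^{14}$ samples and the leaf at least $3n_q$ samples, each except with probability $e^{-L^2}$.

By Hoeffding's inequality, applied to the sequences drawn in advance, each of the following fails with probability at most $2e^{-L^2/2}$.

- The error on a given root or context mean, divided by $H$, is at most $LK^7/(H\sqrt{n_q})=w_q/K$.
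- The error on the sum of the last two terms of (3) is at most $w_q$. Indeed, this sum is an average of leaf means with weights at most $1/b$.
- The error on $\operatorname{avg}_l\bar m_{jl}$, which is a uniform average of $2K^6$ leaf means, is at most $w_q/K$.

In phase $q^\star$, the functions $\varphi_i$ are independent of the leaf sequences of that phase. So Proposition 6 applies in each cell, and bounds the error on $\widehat F_{jl}/(\Lambda b)$ by $32w_q/K$.

By a union bound, all these events hold with probability at least $1-T^{-2}$. The complement contributes at most $4H/T\le1$ to $H\,\mathbb E\sum\Delta$.

*Losses on the good event.* We have $|\widehat Q-Q|\le2w_q$ for all surviving pairs. Optimal context actions are therefore never discarded, and $|\widehat v_j-v_j|\le2w_q$. Step b never discards a best surviving block. After step b, surviving actions and blocks are within $8w_q=16w_{q+1}$ of the best surviving ones.

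In step c, $|\widetilde v_j-v_j|\le(2+1+32)\,w_{q^\star}/K$. The selected block therefore satisfies
$$v^\star-v_j\le70w_{q^\star}/K\le700LK/\sqrt T.$$
So every episode of a phase $q\ge1$ has
$$\Delta\le32w_q+700LK/\sqrt T,\tag{9}$$
and the second term is absent for `ELIM`.

*Summation.* Phase $0$ contributes at most $4K\tau_0=400K^{21}L^2$ to $H\sum\Delta$. This is $O(LK\sqrt T)$ because $T\ge K^{50}$. By Lemma 4, $H$ times the expected number of episodes is at most $2T$. So the second term of (9) contributes $O(LK\sqrt T)$.

In phase $q\ge1$, the first term of (9) contributes at most $32w_q\tau_q=320LK\sqrt{\tau_q}$ per block. For `VALUE-ELIM`, there are three ranges.

- Phases $1\le q\le q^\star$ involve at most $K$ blocks and have $\tau_q\le4T/K^2$. They contribute $O(LK\sqrt T)$.
- Phases $q>q^\star$ with $\tau_q\le T$ involve one block. They contribute $O(LK\sqrt T)$.
- In later phases, $w_q\le10LK/\sqrt T$. They contribute $O(LK\sqrt T)$ in expectation.

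For `ELIM`, the phases with $\tau_q\le T/K$ contribute $O(LK^{3/2}\sqrt T)$. In later phases, $w_q\le10LK^{3/2}/\sqrt T$, which gives the same order. Lemma 4 concludes the proof in both cases. □

## Appendix D. Lower bounds

### D.1. Reward distributions

Fix $\varepsilon\in(0,1)$ and an integer $B\ge K^{28}$, to be chosen later. Set
$$\lambda=\lceil K^\varepsilon\rceil,\qquad\omega=2\sqrt\lambda,\qquad n=4K^4B,\qquad W=\frac1{\Lambda K^2\sqrt{2\pi n}} .$$
Root rewards are $0$. Given $U$, the cells are generated independently as follows.

Draw $x\sim\mathcal N(0,I_b/b)$. Each sample of leaf $(k,\varsigma)$ is $\mathbb I\{X>0\}$, where the *latent variable* $X$ is a new draw from $\mathcal N(\varsigma\sqrt{b/n}\,x_k,\,1)$.

Draw *labels* $t_1,\dots,t_N$ in one of two ways.

- In a *null* cell, they are independent and uniform on $[0,1)$.
- In a *planted* cell, $t_i=\omega\langle u_i,x\rangle+e_i\bmod1$, with independent $e_i\sim\mathcal N(0,1/25)$.

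Let $\rho_i=\sin(2\pi t_i)/(20\omega)$. Action $a$ at context $i$ has a Bernoulli reward with mean $\frac12+aHW\rho_i$. This lies in $[0,1]$, since $HW\le K^{-8}$.

Under $\mathbb P_0$, all cells are null. Under $\mathbb P_j$, the cells of block $j$ are planted and the others are null.

In each cell, $\bar m=1/2$ and $\theta(k)=\Phi(\sqrt{b/n}\,x_k)-1/2$. Put $\widetilde x=\sqrt{2\pi n/b}\;\theta$. From (3) and the inequality $|\sqrt{2\pi}(\Phi(z)-\frac12)-z|\le|z|^3/6$, we get
$$Q=\frac12+\frac1{2H}+aW\big(\langle u_i,\widetilde x\rangle+\rho_i\big),\qquad\|\widetilde x-x\|\le K^{-28}\|x\|^3.\tag{10}$$

The *hint* of a cell consists of the first $n$ latent variables of each of its leaves. Each coordinate of $x$ has prior precision $b$, and the hint adds $2n\cdot b/n=2b$. Hence
$$x=\widehat x+x',\qquad x'\sim\mathcal N\big(0,I_b/(3b)\big),\tag{11}$$
where $\widehat x$ is a linear function of the hint and $x'$ is independent of the hint. Let $\mathcal G$ be the event that $\|\widehat x\|\le2$ in every cell. It has probability $1-o(1)$.

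An episode is *fresh* if, when it starts, no leaf of its block has been sampled more than $n$ times.

### D.2. The cost of exploring a block

**Lemma 10 (Counting episodes)** *For any learner and any rewards, with probability $1-o(1)$, at least $T/(4H)$ episodes start by time $T$, and in each block the first $B$ episodes are fresh.*

**Proof:**

Episode lengths are independent, with mean $H+2$ and variance at most $H^2$. Chebyshev's inequality gives the first claim.

An episode in a block reaches a given leaf with probability at most $K^{-6}$, whatever the past. So the first $B$ episodes visit it at most $2B/K^6=n/(2H)$ times, except with probability $e^{-\Omega(n/H)}$. With a failure probability of the same order, the first $n$ steps spent at that leaf contain at least $n/(2H)$ exits. A union bound over the leaves gives the second claim. □

**Lemma 11 (Fresh episodes are costly)** *There is an absolute constant $c_1>0$ such that, for every regular $U$ and every learner,*
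$$\mathbb E_0\textstyle\sum\Delta\ \ge\ c_1W\,\mathbb E_0\big[\mathbb I\{\mathcal G\}\cdot\#\{\text{fresh episodes started by time }T\}\big].$$

**Proof:**

Fix a block $j$. Consider the modified run in which every sample of a leaf of block $j$ beyond the $n$-th is replaced by $0$. It has the same fresh episodes in block $j$ as the true run, with the same contexts and actions. Under $\mathbb P_0$, the residuals $x'$ of block $j$ are jointly independent of the modified run, the hints and the labels.

Condition on the hints, the labels, and the modified run up to the choice of block $j$ in a fresh episode. Assume that $\mathcal G$ holds. The context is uniform. Given the context $i$ and the action $a$, the variable $Y=\langle u_i,x\rangle+\rho_i$ is Gaussian, with mean $\mu_i=\langle u_i,\widehat x\rangle+\rho_i$ and variance $\|u_i\|^2/(3b)\ge1/4$.

By (1), $\operatorname{avg}_i|\langle u_i,\widehat x\rangle|\le2$. So $|\mu_i|\le5$ for at least half of the contexts. For those contexts, whichever action is played,
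$$\mathbb E\big[|Y|-aY\big]\ge2\,\mathbb P(aY\le-1)\ge2\Phi(-12).$$
By (10),
$$\Delta/W\ge|Y|-aY-2|\langle u_i,\widetilde x-x\rangle| .$$
By (1), (10) and (11), the last term has conditional expectation $O(K^{-28})$. So the conditional expected loss is at least $c_1W$, with $c_1=\Phi(-12)/2$. Sum over episodes and blocks. □

**Proof of Theorem 7, lower bound:**

Take $B=\lceil T/(4H)\rceil$ and $\varepsilon=1/2$. By Lemma 10, with probability $1-o(1)$ there are at least $B$ fresh episodes. Lemma 11 gives
$$H\,\mathbb E_0\textstyle\sum\Delta\ge c_1HWB/2=\Omega\big(K^6\sqrt B/\Lambda\big)=\Omega\big(K\sqrt T/\Lambda\big).$$
This dominates the error $2(H+2)$ of Lemma 4. □

### D.3. Planted blocks

**Lemma 12 (A planted block is better)** *Under $\mathbb P_j$, with probability $1-o(1)$ over $U$ and the rewards, $v_j-v_{j'}\ge10^{-4}W/\lambda$ for all $j'\ne j$.*

**Proof:**

With probability $1-o(1)$, every cell has $|\|x\|-1|\le1/K$. Condition on such an $x$, and write $s=\|x\|$. The pairs $(z_i,\rho_i)$, where $z_i=\langle u_i,x\rangle$, are then independent and identically distributed, with $z_i\sim\mathcal N(0,s^2)$.

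In a null cell, $\rho$ is independent of $z$. The even function $y\mapsto\mathbb E|z+y|$ has second derivative at most $2/(s\sqrt{2\pi})$. Since $|\rho|\le1/(20\omega)$,
$$\mathbb E|z+\rho|\le c_0s+\frac{0.0025}{\sqrt{2\pi}\,s\,\omega^2}.\tag{12}$$

In a planted cell, we use $|z+\rho|\ge|z|+\operatorname{sign}(z)\rho$. Averaging over $e$ gives
$$\mathbb E[\operatorname{sign}(z)\rho]=\frac{e^{-2\pi^2/25}}{20\omega}\,\mathbb E\sin(2\pi\omega|z|)=\frac{e^{-2\pi^2/25}}{20\omega}\cdot\frac{2\,I(2\pi\omega s)}{\sqrt{2\pi}},$$
where $I(\alpha)=\int_0^\infty e^{-y^2/2}\sin(\alpha y)\,dy$. Integration by parts gives $I'=1-\alpha I$. Since $I(0)=0$,
$$I(\alpha)=e^{-\alpha^2/2}\int_0^\alpha e^{y^2/2}\,dy\ \ge\ \frac{1-e^{-\alpha^2/2}}{\alpha}.$$
As $e^{-2\pi^2/25}/(20\pi)>0.0072$, we obtain
$$\mathbb E|z+\rho|\ge c_0s+\frac{0.007}{\sqrt{2\pi}\,s\,\omega^2}.\tag{13}$$

By Chebyshev's inequality, $\operatorname{avg}_i|z_i+\rho_i|$ is within $1/K$ of its mean, except with probability $4K^2/N=4K^{-6}$. We take a union bound over the $K^3$ cells. If $U$ is regular, replacing $x$ by $\widetilde x$ changes this average by at most $1/K$.

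By (10), a block value equals a common constant plus $W$ times the average of $|\langle u_i,\widetilde x\rangle+\rho_i|$ over the block. Since $\omega^2=4\lambda$, (12) and (13) give
$$\frac{v_j-v_{j'}}{W}\ge\frac{0.0045}{4\sqrt{2\pi}\,\lambda}-O(1/K).$$
The claim follows because $\lambda=o(K)$. □

**Lemma 13 (A planted block is hidden)** *Suppose that Assumption 1 holds and that $B$ is polynomial in $K$. Consider the matrix $U$ together with the hints and labels of one block. Their joint distribution for a planted block is indistinguishable from that for a null block.*

**Proof:**

All sizes are polynomial in $\lambda$. Given $U$, cells of either type can be sampled efficiently. By a hybrid argument, it suffices to treat one cell.

Take $N$ samples $(u_i,t_i)$ from Assumption 1. Draw $R$ with the law of $\omega\|x'\|$. Since $\|x'\|^2$ concentrates at $1/3$, we have $R\ge\sqrt\lambda$ except with probability $e^{-\Omega(b)}$. Now proceed as follows.

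1. Extend each $u_i$ to $\mathbb R^b$ with independent standard Gaussians.
2. Add $\sqrt{R^2-\lambda}\;u_{i,\lambda+1}$ to $t_i$, modulo $1$.
3. Apply one uniformly random orthogonal map to all the $u_i$.

In the structured case, the labels now equal $\langle u_i,y\rangle+e_i\bmod 1$. The vector $y$ has norm $R$ and uniform direction, and it is independent of the new Gaussian matrix $U$. Thus $y$ has the law of $\omega x'$. In the uniform case, the labels remain uniform and independent of $U$.

Finally, sample a hint from its marginal law, compute $\widehat x$, and add $\omega\langle u_i,\widehat x\rangle$ to each label, modulo $1$. By (11), the structured case yields a planted cell and the uniform case yields a null cell. □

### D.4. Regret of efficient learners

**Proof of Theorem 8:**

Take $B=\lfloor T/(\lambda KH)\rfloor$, which is at least $K^{28}$. The reward distribution of the theorem is $\frac12\mathbb P_0+\frac12\operatorname{avg}_j\mathbb P_j$. Define
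$$R_0=KHBW=\Theta\big(K^{3/2}\sqrt{T/\lambda}\,/\Lambda\big).$$
Both $K^{3/2-\varepsilon}\sqrt T$ and $H$ are $o(R_0)$.

Let $\mathcal B$ be the set of regular matrices $U$ for which the inequality of the theorem fails. By Lemma 3, it suffices to show that $\mathbb P(\mathcal B)=o(1)$. By Lemma 4, uniformly over $U\in\mathcal B$,
$$H\,\mathbb E_0\big[\textstyle\sum\Delta\,\big|\,U\big]=o(R_0),\qquad \operatorname{avg}_jH\,\mathbb E_j\big[\textstyle\sum\Delta\,\big|\,U\big]=o(R_0).\tag{14}$$

Let $\mathcal E_j$ be the event that a $B$-th episode starts in block $j$ by time $T$ and is fresh. Set
$$p_0(U,j)=\mathbb P_0(\mathcal E_j\mid U),\qquad p_1(U,j)=\mathbb P_j(\mathcal E_j\mid U).$$
Below, expectations are over $U$ and a uniform $j\in[K]$.

*Step 1: null blocks are rarely explored.* On $\mathcal E_j$, block $j$ has at least $B$ fresh episodes. For regular $U$, Lemma 11 gives
$$H\,\mathbb E_0\big[\textstyle\sum\Delta\,\big|\,U\big]\ge c_1R_0\big(\operatorname{avg}_jp_0(U,j)-o(1)\big).$$
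With (14), this yields $\mathbb E[\mathbb I\{\mathcal B\}\,p_0]=o(1)$.

*Step 2: a planted block is almost always explored.* Under $\mathbb P_j$, suppose that the conclusions of Lemmas 10 and 12 hold and that $\mathcal E_j$ fails. Then at least $T/(4H)-B\ge T/(8H)$ episodes are played outside block $j$. Since $WT/\lambda\ge R_0$,
$$H\textstyle\sum\Delta\ge10^{-4}WT/(8\lambda)\ge10^{-5}R_0.$$
By (14) and Markov's inequality, $\mathbb E[\mathbb I\{\mathcal B\}(1-p_1)]=o(1)$.

*Step 3: the two probabilities are close.* Suppose that we are given $U$, together with the hints and labels of a block that is either planted or null. Place this block at a uniform position $j$, generate the other blocks as null, and run $\mathbb A$. Stop when the $B$-th episode of block $j$ starts, when a leaf of block $j$ needs its $(n+1)$-th sample, or at time $T$.

This simulation has polynomial size, uses only the given data for block $j$, and determines $Y=\mathbb I\{\mathcal E_j\}$. With the same $(U,j)$, run two further independent simulations on self-generated rewards. Call their outcomes $Y_1$ under $\mathbb P_j$ and $Y_0$ under $\mathbb P_0$. Accept with probability
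$$\tfrac12\big(1+Y(Y_1-Y_0)\big).$$
The acceptance probabilities for a planted and a null input differ by $\frac12\mathbb E(p_1-p_0)^2$. By Lemma 13, $\mathbb E(p_1-p_0)^2=o(1)$.

Combining the three steps with the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal B)=\mathbb E\big[\mathbb I\{\mathcal B\}(p_1-p_0)\big]+o(1)\le\sqrt{\mathbb E(p_1-p_0)^2}+o(1)=o(1).\qquad\square$$
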